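# Optimal-cost spanning hierarchies with degree (5/3 + o(1))B

Claude

*Autonomous unpublished manuscript*

## Abstract

A spanning hierarchy of an edge-weighted graph is a tree mapped homomorphically onto all the vertices of the graph, so that vertices and edges may be used several times. The Degree Constrained Minimum Spanning Hierarchy (DCMSH) problem asks for a cheapest one of maximum degree $B$. For spanning trees, the optimal cost can be reached in polynomial time if degree $B+1$ is allowed. Merabet, Molnár and Durand asked for such a result for hierarchies. The best known guarantee is degree $2B-1$, and rounding the natural linear relaxation cannot give less than $2B-2$.

We break this factor of two. For $B\ge100$ and arbitrary positive costs, a randomized polynomial-time algorithm finds a hierarchy of degree at most $\frac53B+\frac83\sqrt B+5$ whose cost is, with high probability, at most the optimum for degree $B$. The algorithm extends to non-uniform bounds. We also show that a linear loss is unavoidable: for $B\ge10$, reaching the optimal cost is NP-hard with degree $B+1$, and even with degree $\frac76B-O(1)$.

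*Keywords:* Degree-Constrained Spanning Problem, Spanning Hierarchy, $k$-Trail, Bicriteria Approximation, Lagrangian Duality, DCMSH.

## 1. Introduction

In some networks, a node can copy an incoming signal only a limited number of times, but the route may come back to the node later. Optical broadcasting is the standard example. Such a route is described by a *hierarchy*, a homomorphism of a tree into the network, and the degree bound applies to each visit separately [1, 2]. Each additional visit provides new branching capacity and costs one more edge.

Finding a cheapest spanning hierarchy of degree $B$ is NP-hard [1]. The same holds for spanning trees, but there Singh and Lau [3] showed that one additional unit of degree suffices to reach the optimal cost in polynomial time. The paper [1] ends by asking for a corresponding theorem for hierarchies. In other words, *how much more branching capacity does an efficient algorithm need in order to pay no more than the optimum?*

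Singh and Zenklusen [4] showed that degree $2B-1$ is enough. The factor two has a simple source. A linear relaxation can give a vertex almost two visits, and a rounding that must not increase the cost may have to serve this whole load with one visit.

In this paper we show that the degree needed lies, asymptotically, between $\frac76B$ and $\frac53B$. Our main result is the upper bound. For $B\ge100$, a randomized algorithm reaches the optimal cost with degree $\frac53B+O(\sqrt B)$. There is no loss in the cost and no assumption on the ratio between edge costs, and the running time is polynomial in their binary length. The lower bound, for $B\ge10$, shows that the literal analogue of the Singh–Lau theorem is false unless P = NP.

The algorithm rests on three ideas.

1. We solve a linear program in which each vertex chooses the penalty it pays for a high degree. This program is not a lower bound on the optimum. We compare it with an integer optimum by combining many of its dual solutions. The result is an error bound with one term per vertex.
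2. The term of a vertex is its payoff in a small bidding game. By bidding at random, the vertex can make its average term almost nonpositive, whatever its number of visits in the optimum. The constant $5/3$ comes from this game.
3. Either the optimal cost has then been reached, or the averages reveal how often the optimum visits one of the vertices. Repeating this removes the error completely.

Section 2 reviews previous work. Section 3 formulates the problem, states the main theorem and proves the lower bound. The penalized program is studied in Section 4, and the algorithm is given in Section 5. Section 6 concludes.

## 2. Previous works

For the degree-constrained minimum spanning tree problem, Könemann and Ravi [5] used Lagrangian prices on the vertices to obtain bicriteria guarantees. Goemans [6] reached the optimal cost with degree $B+2$, and Singh and Lau with degree $B+1$. We use the latter result in the following form.

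**Theorem 2.1** (Singh and Lau [3]). *Let $z$ be a point of the spanning tree polytope of a graph with edge costs $c$. Let $D_v$ be integers such that the $z$-degree of each vertex $v$ is at most $D_v$. One can find in polynomial time a spanning tree of cost at most $c\cdot z$ in which each $v$ has degree at most $D_v+1$.*

Hierarchies were introduced by Molnár [2]. When the degree bound must be respected, the DCMSH problem can be approximated within $B/(B-1)$ [7]. An integer program is given in [1], and non-uniform bounds are considered in [8].

Singh and Zenklusen [4] study the closely related *$k$-trails* contained in a multigraph, where each edge may be used only once. They compute a $(2k-1)$-trail whose weight is at most that of any $k$-trail. With enough parallel edges, this gives degree $2B-1$ for hierarchies, which is the best earlier bound we know of. They also report a conjecture, from the questions of Molnár, Newman and Sebő, that $2k-2$ is attainable for nonnegative weights and $k\ge3$. Our algorithm reuses edges, as the DCMSH problem allows, so it does not settle that conjecture.

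Several of our tools come from other areas.

- The supermodularity of the minimum weight of a matroid base is a standard fact of discrete convex analysis [9].
- Bids that mix an atom at zero with a uniform distribution are familiar from General Lotto games [10].
- Bounding a global cost by a sum of individual payoffs is in the spirit of smoothness arguments for auctions [11].
- One learner per element is used for online submodular maximization in [12]. Our learners use Zinkevich's gradient method [13].
- Our hardness gadget resembles the one behind the $7/6$ bound for $(1,\varepsilon)$-restricted assignment [14].

## 3. Problem formulation

### 3.1. Hierarchies and plans

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ vertices and positive rational edge costs $c$. Each vertex $v$ has an integer degree bound $B_v\ge2$.

**Definition 3.1.** A *spanning hierarchy* $H$ is a tree $Q$ with a map from $V(Q)$ onto $V$ that sends edges to edges. The preimages of $v$ are its *occurrences*. The cost $c(H)$ is the sum, over the edges of $Q$, of the costs of their images. The hierarchy *respects* the bounds $(B_v)$ if each occurrence of each $v$ has degree at most $B_v$ in $Q$.

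We write $\mathrm{OPT}$ for the minimum cost of a spanning hierarchy respecting $(B_v)$, and $\mathrm{OPT}_B$ when all the bounds equal $B$.

Each edge $uv$ gives two *arcs* $(u,v)$ and $(v,u)$, both of cost $c_{uv}$.

**Definition 3.2.** A *plan* $(T,y)$ consists of a spanning tree $T$ of $G$ and a multiset $y$ of arcs. Its cost is $c(T)+c(y)$. Let $y^+(v)$ and $y^-(v)$ be the numbers of arcs leaving and entering $v$. The *load* and the *multiplicity* of $v$ are
$$\ell_v=\deg_T(v)-1+y^+(v),\qquad Y_v=1+y^-(v).$$
The plan *respects* $(B_v)$ if $\ell_v\le(B_v-1)Y_v$ for every $v$.

The next lemma is essentially known. The inequality is that of the integer program in [1], and the balancing step is Lemma 2.1 of [4].

**Lemma 3.3.** *Spanning hierarchies and plans respecting $(B_v)$ can be converted into each other, in time polynomial in their size, without changing the cost. The multiplicity of $v$ is its number of occurrences.*

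*Proof.* Given a hierarchy, root $Q$ and list its vertices with parents before children. Consider a non-root occurrence of $v$ whose parent is an occurrence of $u$. If it is the first occurrence of $v$, put $uv$ in $T$. Otherwise add $(u,v)$ to $y$. Then $T$ is a spanning tree and $v$ has $Y_v$ occurrences. Their degrees sum to $\ell_v+Y_v$, so $\ell_v+Y_v\le B_vY_v$.

Conversely, start with $Q=T$. For each arc $(u,v)$ of $y$, attach to $u$ a new leaf with image $v$. The $Y_v$ occurrences of $v$ have total degree $\ell_v+Y_v\le B_vY_v$. If an occurrence $a$ has degree above $B_v$, another occurrence $a'$ has degree below $B_v$. Take a neighbour of $a$ outside the path from $a$ to $a'$, and attach it to $a'$ instead. We keep a tree of the same cost, and the total excess degree decreases. Repeat until no excess remains. ∎

### 3.2. Reaching the optimal cost

**Theorem 3.4** (Main theorem). *Let $j\ge10$ be an integer, and suppose that $B_v\ge4j$ for all $v$. There is a randomized algorithm, running in time polynomial in $j$ and the input size, that returns a spanning hierarchy in which every occurrence of every vertex $v$ has degree at most*
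$$\frac53\Big(1+\frac1j\Big)B_v+j+4 .$$
*With probability at least $1-2^{-n}$, the cost of this hierarchy is at most $\mathrm{OPT}$.*

Bounds smaller than $4j$ can first be raised to $4j$, since this does not increase $\mathrm{OPT}$. For a uniform bound we obtain the following.

**Corollary 3.5.** *For $B\ge100$, a randomized polynomial-time algorithm returns a spanning hierarchy of degree at most $\frac53B+\frac83\sqrt B+5<2B-1$, whose cost is at most $\mathrm{OPT}_B$ with probability at least $1-2^{-n}$.*

*Proof.* If $B\ge n$, return a minimum spanning tree. Otherwise apply Theorem 3.4 with $j=\lceil\sqrt B\,\rceil$. ∎

This guarantee cannot be obtained by comparison with the natural relaxation, in which $T$ and $y$ are fractional. Take a star with $2B-2$ leaves and unit costs. A fraction $\frac{B-2}{B-1}$ of one arc entering the centre satisfies the load constraints, so the relaxation has value less than $2B-1$. Yet every hierarchy of degree less than $2B-2$ costs at least $2B-1$.

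### 3.3. A linear loss is necessary

**Theorem 3.6.** *Fix integers $B\ge10$ and $B'$ with $B\le B'<B+\frac12\lfloor\frac{B-1}3\rfloor$. It is NP-hard to find a spanning hierarchy of degree at most $B'$ and cost at most $\mathrm{OPT}_B$, even with unit costs. In particular, this holds for $B'=B+1$.*

*Proof.* Minimum vertex cover is NP-hard in graphs $\Gamma$ of maximum degree three [15]. Let $\tau$ be the size of a minimum cover of $\Gamma$, and put $q=\lfloor(B-1)/3\rfloor$. We construct $G$ as follows, with unit costs.

- Take the vertices of $\Gamma$, called *hubs*, without the edges of $\Gamma$.
- Take a path with one new vertex per hub, and join each hub to its own vertex of the path.
- Attach $B-1$ leaves to each hub.
- For each edge $uv$ of $\Gamma$, add $q$ *clients* adjacent exactly to $u$ and $v$.

Let $C$ be a minimum cover. Form $T$ from the path, the edges joining it to the hubs, the leaf edges, and one edge from each client to a hub in $C$. Give each hub of $C$ one entering arc from one of its leaves. Hubs outside $C$ have load $B-1$. Hubs in $C$ have multiplicity two and load at most $B-1+3q\le2(B-1)$. All other loads are at most two. Hence $\mathrm{OPT}_B\le n-1+\tau$.

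Now take a plan $(T,y)$ respecting $B'$, and root $T$ on the path. Let $uv$ be an edge of $\Gamma$. The two hubs $u,v$, their leaves and the $q$ clients of $uv$ are $2B+q$ vertices. Their parent edges are distinct, and each is incident with $u$ or $v$. Thus
$$\deg_T(u)+\deg_T(v)\ge2B+q>2B',$$
so $u$ or $v$ has multiplicity at least two. The hubs of multiplicity at least two therefore cover $\Gamma$.

The plan costs $n-1+\sum_v(Y_v-1)$. If this is at most $\mathrm{OPT}_B$, the cover has size at most $\tau$ and is minimum. ∎

Randomized algorithms are excluded as well, unless NP = RP.

## 4. Properties of a penalized program

From now on we assume the hypotheses of Theorem 3.4.

*Notations.* We write $a^+=\max(a,0)$, and $\mathbf 1[\cdot]$ for an indicator. Put
$$\eta=\frac1j,\qquad \alpha=\frac53(1+\eta)\le\frac{11}6 .$$
Let $f_v$ be the cost of a cheapest edge at $v$, and let $\nu(v)$ be the other end of this edge. Every arc entering $v$ costs at least $f_v$, and
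$$f_{\nu(v)}\le f_v. \tag{1}$$

### 4.1. The program and its dual

For $s\in[0,3]$, define
$$\kappa(s)=\max\Big\{s,\frac{3-s}4\Big\}\in\Big[\frac35,3\Big],\qquad \psi_s(t)=s\,(t-\alpha)^++(\kappa(s)-s)(t-2)^+ .$$
The function $\psi_s$ is convex, with successive slopes $0$, $s$ and $\kappa(s)$, and $\psi_s\le\psi_3$. Its conjugate $\psi_s^*(m)=\sup_t\,(mt-\psi_s(t))$ is finite exactly on $[0,\kappa(s)]$. In particular, $\psi_3^*(m)=\alpha m$ on $[0,3]$.

A *profile* gives each vertex $v$ a *reservation* $o_v\in\{0,1\}$ and a rational *bid* $s_v\in[0,3]$. We abbreviate $\psi_{s_v}$ to $\psi_v$.

Let $P$ be the polytope of nonnegative vectors $z$, indexed by the edges and the arcs, such that:

- the edge part of $z$ lies in the spanning tree polytope;
- the arcs entering each vertex $v$ have total value $o_v$.

This is the base polytope of a matroid, namely the direct sum of the graphic matroid and one uniform matroid of rank $o_v$ for each $v$. Define the load $\ell_v(z)$ linearly, as in Definition 3.2, and put $t_v(z)=\ell_v(z)/B_v$. The program of the profile is
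$$\mathrm{val}=\min_{z\in P}\Big(c\cdot z+\sum_vf_v\,\psi_v(t_v(z))\Big). \tag{2}$$
By linear programming duality,
$$\mathrm{val}=\max_{0\le\mu_v\le\kappa(s_v)}\Big(\Lambda(\mu)-\sum_vf_v\,\psi_v^*(\mu_v)\Big),\qquad \Lambda(\mu)=\min_{z\in P}\Big(c\cdot z+\sum_vf_v\mu_vt_v(z)\Big). \tag{3}$$
Both programs can be solved in polynomial time, for instance with a compact formulation of the spanning tree polytope [16]. We fix a deterministic solver.

For the rest of this section, $z$ is an optimal solution of (2) and $t_v=t_v(z)$. For $\mu\ge0$ and $m\in[0,\kappa(s_u)]$, put
$$R(\mu)=c\cdot z+\sum_uf_u\mu_ut_u-\Lambda(\mu),\qquad g_u(m)=\psi_u(t_u)+\psi_u^*(m)-mt_u .$$
Both quantities are nonnegative. If $\lambda$ is optimal in (3), the duality gap $R(\lambda)+\sum_uf_ug_u(\lambda_u)$ is zero, so each of its terms vanishes.

**Definition 4.1.** For a vertex $v$, replace the bid $s_v$ by $3$ and keep the rest of the profile. Let $\mu^v$ be the optimal dual solution that the solver returns for this modified profile. The *price* of $v$ is $p_v=\mu^v_v\in[0,3]$.

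Note that $p_v$ does not depend on $s_v$.

**Lemma 4.2.** *For every vertex $v$,*
$$R(\mu^v)+\sum_{u\ne v}f_ug_u(\mu^v_u)\le f_v\big(p_v(t_v-\alpha)-\psi_v(t_v)\big). \tag{4}$$
*Moreover, if $t_v>\alpha$ then $s_v\le p_v$.*

*Proof.* Since $\psi_v\le\psi_3$, the modified program has value at least $\mathrm{val}$. That is,
$$\Lambda(\mu^v)-\sum_{u\ne v}f_u\psi_u^*(\mu_u^v)-\alpha f_vp_v\ \ge\ c\cdot z+\sum_uf_u\psi_u(t_u).$$
This rearranges to (4). The left side of (4) is nonnegative, so $\psi_v(t_v)\le p_v(t_v-\alpha)$. If $t_v>\alpha$, we also have $\psi_v(t_v)\ge s_v(t_v-\alpha)$, which gives the last claim. ∎

### 4.2. Combining dual solutions

The vector $\mu^v$ describes the effect of raising the bid of one vertex. We need the effect of raising many bids at once. The next lemma provides it, at the expense of one unit of load per vertex, however many vectors are combined.

**Lemma 4.3.** *Let $\mathcal F$ be a finite nonempty family of nonnegative vectors indexed by $V$, and let $M$ be their coordinatewise maximum. For every $z^*\in P$,*
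$$c\cdot z-c\cdot z^*\le\sum_u\frac{f_uM_u}{B_u}\big(\ell_u(z^*)+1-\ell_u(z)\big)+\sum_{\mu\in\mathcal F}R(\mu).$$

*Proof.* For nonnegative weights $w$ on the edges and arcs, let $\beta(w)=\min_{z'\in P}w\cdot z'$ and $\bar R(w)=w\cdot z-\beta(w)\ge0$. Let $\mathrm{rk}$ be the rank function of the matroid of $P$, and let $r_0$ be its total rank. By the greedy algorithm,
$$\beta(w)=\int_0^\infty\big(r_0-\mathrm{rk}\{e:w_e\le\theta\}\big)\,d\theta .$$
Write $\vee$ and $\wedge$ for coordinatewise maximum and minimum. The sublevel sets of $w\vee w'$ and $w\wedge w'$ are the intersections and the unions of those of $w$ and $w'$. Submodularity of the rank therefore gives
$$\beta(w\vee w')+\beta(w\wedge w')\ge\beta(w)+\beta(w').$$
Since $\bar R(w\wedge w')\ge0$, it follows that
$$\bar R(w\vee w')\le\bar R(w)+\bar R(w'). \tag{5}$$

For a vector $\mu$, put $\hat\mu_u=f_u\mu_u/B_u$. Define the weight $w^\mu$ to be $c_{uv}+\hat\mu_u+\hat\mu_v$ on an edge $uv$, and $c_{uv}+\hat\mu_u$ on an arc $(u,v)$. Then
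$$w^\mu\cdot z'=c\cdot z'+\sum_u\hat\mu_u(\ell_u(z')+1)\quad\text{for all }z', \tag{6}$$
so $\bar R(w^\mu)=R(\mu)$.

Let $W=\bigvee_{\mu\in\mathcal F}w^\mu$. On arcs, $W=w^M$. On an edge $e=uv$,
$$0\le w^M_e-W_e\le\min(\hat M_u,\hat M_v).$$
In a rooted spanning tree, each edge can be charged to its child end. Hence these minima sum to at most $\sum_u\hat M_u$ over any spanning tree. By convexity, $(w^M-W)\cdot z\le\sum_u\hat M_u$. Using (5), we obtain
$$w^M\cdot z^*\ \ge\ W\cdot z^*\ \ge\ W\cdot z-\sum_{\mu\in\mathcal F}R(\mu)\ \ge\ w^M\cdot z-\sum_u\hat M_u-\sum_{\mu\in\mathcal F}R(\mu).$$
Expanding both ends by (6) proves the lemma. ∎

### 4.3. Comparison with an optimal hierarchy

Fix once and for all an optimal plan $(T^*,y^*)$ respecting $(B_v)$. Let $Y_v$ be its multiplicities, and let $Z=\{v:Y_v=1\}$. These objects are used only in the analysis.

**Proposition 4.4.** *For every profile,*
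$$\mathrm{val}-\sum_vo_vf_v\ \le\ \mathrm{OPT}+\sum_{v\in Z}f_v\Big(\frac{3\eta}4o_v-(\alpha-1)p_v\Big)+\sum_{v\notin Z}f_v\big(\psi_v(Y_v)-(Y_v-1)\big).$$

*Proof.* We first turn the optimal plan into a point $z^*\in P$. Keep $T^*$. For each $v$ with $o_v=1$, keep one arc of $y^*$ entering $v$ if $v\notin Z$, and add the arc $(\nu(v),v)$ if $v\in Z$. Discard all the other arcs of $y^*$. Then
$$c\cdot z^*\le\mathrm{OPT}-\sum_vf_v(Y_v-1)+\sum_vo_vf_v. \tag{7}$$
If $a_u$ is the number of added arcs leaving $u$, then
$$\ell_u(z^*)+1\le(B_u-1)Y_u+a_u+1\le B_uY_u+a_u .$$

Let $\lambda$ be optimal in (3). Apply Lemma 4.3 to the family formed by $\lambda$ and the vectors $\mu^v$ with $v\in Z$. All coordinates of $M$ are at most $3$. By (1) and $B_u\ge4j$, an added arc entering $v$ contributes at most $\frac{3\eta}4f_v$ to the resulting bound. Hence
$$c\cdot z-c\cdot z^*\le\sum_uf_uM_u(Y_u-t_u)+\frac{3\eta}4\sum_{v\in Z}o_vf_v+\sum_{v\in Z}R(\mu^v). \tag{8}$$

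Call $u$ *ordinary* if $u\notin Z$, or if $u\in Z$ and $M_u>p_u$. For such a vertex, $M_u$ is attained by $\lambda$ or by some $\mu^v$ with $v\ne u$. Thus $M_u\le\kappa(s_u)$. Moreover, either $g_u(M_u)=0$, or $f_ug_u(M_u)$ appears on the left of (4) for some $v\in Z$.

Put $e_u=g_u(M_u)$ for ordinary vertices, and $e_u=0$ for the others. Summing (4) over $Z$ gives
$$\sum_{v\in Z}R(\mu^v)\le\sum_{v\in Z}f_v\big(p_v(t_v-\alpha)-\psi_v(t_v)\big)-\sum_uf_ue_u. \tag{9}$$
For an ordinary vertex $u$, the definition of the conjugate gives
$$M_u(Y_u-t_u)-e_u=M_uY_u-\psi_u^*(M_u)-\psi_u(t_u)\le\psi_u(Y_u)-\psi_u(t_u). \tag{10}$$

For $u\in Z$ we claim that
$$M_u(1-t_u)-e_u\le p_u(1-t_u). \tag{11}$$
Since $M_u\ge p_u$, this is clear if $t_u\ge1$ or $M_u=p_u$. Otherwise $u$ is ordinary and $t_u<1$. By (10), the left side is then at most $\psi_u(1)-\psi_u(t_u)=0$, while the right side is nonnegative.

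Substitute (9) in (8), and use (10) outside $Z$ and (11) on $Z$. This yields
$$c\cdot z+\sum_uf_u\psi_u(t_u)\le c\cdot z^*+\sum_{v\in Z}f_v\Big(\frac{3\eta}4o_v-(\alpha-1)p_v\Big)+\sum_{v\notin Z}f_v\psi_v(Y_v).$$
The left side is $\mathrm{val}$, and (7) completes the proof. ∎

## 5. Computation of an optimal-cost hierarchy

We proceed in three steps. First, we convert any profile into a hierarchy with the required degrees. Second, we describe how a vertex bids when it has an estimate of its multiplicity in the optimum. Third, we learn these estimates and fix the multiplicities one by one.

### 5.1. First step: from a profile to a hierarchy

Put
$$B'_v=\lceil\alpha B_v\rceil+j+3,\qquad h_v=1+\eta(1-o_v).$$
The bounds $B'_v$ are at most those stated in Theorem 3.4.

**Lemma 5.1.** *From an optimal solution $z$ of (2), one can construct in polynomial time a spanning hierarchy $H$ respecting $(B'_v)$ such that*
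$$c(H)\le\mathrm{val}-\sum_vo_vf_v+\sum_vf_vh_v\,\mathbf 1[t_v>\alpha].$$

*Proof.* *Rounding.* Round the edge part of $z$ by Theorem 2.1, taking for $D_v$ the $z$-degree of $v$ rounded up.

The arc part of $z$ is a fractional solution of a bipartite assignment problem: each $v$ receives $o_v$ arcs, and each $u$ sends at most its fractional out-degree rounded up. The corresponding polytope is integral, so this part can also be rounded without increasing the cost.

We obtain a plan of cost at most $c\cdot z$ whose loads are less than $B_vt_v+3$. Put $k_v=\max\{1,\lceil t_v/\alpha\rceil\}$. The load of $v$ is then at most $\lceil\alpha B_v\rceil k_v+2$.

*Adjusting the multiplicities.* If $k_v=1$ and $o_v=1$, delete the arc entering $v$. This saves at least $f_v$ and increases no load.

Next we add $b_v$ copies of the arc $(\nu(v),v)$, for each $v$. These arcs load their tails, which may in turn need further arcs. So we choose $b$ to satisfy
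$$b_u=b^0_u+\Big\lfloor\frac{d_u}{j+1}\Big\rfloor,\qquad\text{where}\quad b_u^0=(k_u-1-o_u)^+,\quad d_u=\sum_{v:\,\nu(v)=u}b_v .$$
Such a vector is found by iterating this rule from $b^0$. The iterates are nondecreasing, and by induction their coordinate sums are at most $(1+\eta)\sum_ub^0_u=O(n)$. The iteration therefore stabilizes. By (1),
$$\sum_uf_ub_u\le\sum_uf_ub_u^0+\frac1{j+1}\sum_vf_vb_v ,$$
so the added arcs cost at most $(1+\eta)\sum_uf_ub_u^0$.

Write $i_u=\lfloor d_u/(j+1)\rfloor$. The vertex $u$ now has multiplicity $k_u+i_u$, and its load is at most
$$\lceil\alpha B_u\rceil k_u+2+(j+1)i_u+j\le(B'_u-1)(k_u+i_u).$$
By Lemma 3.3, we obtain a hierarchy $H$ respecting $(B'_v)$.

*Cost.* Distinguishing the cases $k_v=1$ and $k_v\ge2$, we get
$$c(H)\le c\cdot z+\sum_vf_v\Big(-o_v+h_v\mathbf 1[t_v>\alpha]+(1+\eta)(k_v-2)^+\Big).$$
It remains to show that $(1+\eta)(k_v-2)^+\le\psi_v(t_v)$. We may assume $k_v\ge3$. Write $s=s_v$ and $\kappa=\kappa(s)$. Since $t_v>(k_v-1)\alpha$,
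$$\psi_v(t_v)\ge s(2-\alpha)+\kappa(2\alpha-2)+\kappa\alpha(k_v-3).$$
From $\kappa\ge\frac35$ we get $\kappa\alpha\ge1+\eta$. From $\kappa\ge\frac{3-s}4$ and $2\kappa-s\ge\kappa\ge\frac35$ we get
$$s(2-\alpha)+\kappa(2\alpha-2)=\frac{s+4\kappa}3+\frac{5\eta}3(2\kappa-s)\ge1+\eta .$$
Together these give the required inequality. ∎

A *round* consists of taking a profile, computing all the prices $p_v$, and constructing $H$. Define the *losses* of $v$ in the round by
$$\begin{aligned}
r_v(1)&=h_v\mathbf 1[s_v\le p_v]-(\alpha-1)p_v+\tfrac{3\eta}4o_v,\\
r_v(2)&=h_v\mathbf 1[s_v\le p_v]-1+(2-\alpha)s_v,\\
r_v(Y)&=r_v(2)+(Y-2)(\kappa(s_v)-1)\qquad(Y\ge3).
\end{aligned}$$
The algorithm can compute these numbers. For $Y\ge2$ we have $\psi_s(Y)=(2-\alpha)s+(Y-2)\kappa(s)$. Lemma 5.1, the last claim of Lemma 4.2, and Proposition 4.4 thus combine to give our main inequality.

**Proposition 5.2.** *In every round,*
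$$c(H)-\mathrm{OPT}\le\sum_vf_v\,r_v(Y_v).$$

If $Y_v$ is known and equals $1$ or $2$, the vertex can make its term nonpositive for every price:
$$(o_v,s_v)=(0,3)\ \Longrightarrow\ r_v(1)\le0,\qquad\quad (o_v,s_v)=(1,0)\ \Longrightarrow\ r_v(2)=0. \tag{12}$$
For the first implication, the indicator is nonzero only if $p_v=3$, and $3(\alpha-1)\ge1+\eta$.

### 5.2. Second step: the choice of the bids

We consider one vertex and drop its index. A number $x\in[0,1]$ represents its belief that $Y=1$ rather than $Y=2$.

**Definition 5.3.** The *strategy with belief $x$* takes $o=1$ if $x\le\frac12$, and $o=0$ otherwise. With probability $\frac{1-x}{1+x}$ it bids $s=0$. Otherwise it bids uniformly in $[0,\frac3{1+x}]$.

**Lemma 5.4.** *For every $x\in[0,1]$ and every fixed price $p\in[0,3]$, this strategy satisfies*
$$\mathbb E\big[x\,r(1)+(1-x)\,r(2)\big]\le-\frac\eta3\,x(1-x)\qquad\text{and}\qquad\mathbb E\,\kappa(s)\le1-\frac1{250}.$$

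*Proof.* We have
$$\Pr[s\le p]\le\frac{1-x}{1+x}+\frac{2xp}3,\qquad \mathbb E\,s=\frac{3x}{(1+x)^2}.$$
Since $\frac23h\le\alpha-1$, the terms containing $p$ have a nonpositive sum. As $2-\alpha=\frac13-\frac{5\eta}3$, the first expectation is at most
$$(1-x)\Big[\frac1{1+x}-1+\frac{x}{(1+x)^2}\Big]+\eta\Big[(1-o)\frac{1-x}{1+x}+\frac34ox-\frac{5x(1-x)}{(1+x)^2}\Big].$$
The first bracket equals $-x^2/(1+x)^2\le0$. For the second, there are two cases.

- If $x\le\frac12$, it is at most $x(\frac34-\frac{10}9)\le-\frac x3$.
- If $x>\frac12$, it equals $\frac{1-x}{1+x}\big(1-\frac{5x}{1+x}\big)\le-\frac{1-x}3$.

This proves the first inequality.

For the second inequality, put $L=\frac3{1+x}\in[\frac32,3]$. The uniform bid has probability $2-\frac{2L}3$. Also $\kappa(0)=\frac34$ and $\int_0^L\kappa=\frac{L^2}2+\frac9{40}$. Therefore
$$\mathbb E\,\kappa(s)=\varphi(L),\qquad\text{where}\quad\varphi(L)=\frac{3L}2-\frac{L^2}3+\frac9{20L}-\frac9{10}.$$
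We have $\varphi(2)=\frac{119}{120}$, $\varphi'(2)=\frac{13}{240}$, and $\varphi''\le-\frac25$ on $[\frac32,3]$. Hence
$$\varphi(L)\le\frac{119}{120}+\frac54\Big(\frac{13}{240}\Big)^2<0.996 .\qquad∎$$

The second inequality controls all the multiplicities $Y\ge3$ at once. It says that, on average, the penalty charges less for a further occurrence than the optimum must pay for it.

### 5.3. Third step: learning and fixing the multiplicities

Put
$$\delta=\frac{\eta}{100n},\qquad N=\Big(\frac{20n}\delta\Big)^2 .$$
To keep the numbers finite, every bid is rounded up to a multiple of $\delta/10$. It remains in $[0,3]$. This rounding cannot increase $\mathbf 1[s\le p]$, and it increases $(2-\alpha)s$ and $\kappa(s)$ by at most $\delta/10$. Both bounds of Lemma 5.4 therefore hold with an additional term $\delta/10$.

**Algorithm.** Initially all the vertices are *free*. Perform $n$ phases, each as follows.

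1. Set $x_v=\frac12$ for every free vertex $v$.
2. Play $N$ rounds. A vertex fixed with label $1$ plays $(o_v,s_v)=(0,3)$, and one fixed with label $2$ plays $(1,0)$. The free vertices independently play the strategies with beliefs $x_v$. After each round, every free vertex forms the concave function
$$U_v(\xi)=\xi\,r_v(1)+(1-\xi)\,r_v(2)+\frac\eta3\,\xi(1-\xi),$$
and replaces $x_v$ by the point of $[0,1]$ closest to $x_v+U_v'(x_v)/(3\sqrt N)$.
3. Let $\bar r_v(Y)$ be the average of $r_v(Y)$ over the phase. Take a free vertex $v$ with the largest $f_v$. Fix it with a label $Y\in\{1,2\}$ that maximizes $\bar r_v(Y)$.

Finally, play one more round, with all vertices fixed. Return the cheapest hierarchy constructed in any round.

**Lemma 5.5.** *With probability at least $1-2^{-n}$, the following hold in every phase, for every vertex $v$ that is free in that phase:*

*(a) $\bar r_v(Y)\le\delta$ for all $Y\ge1$;*

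*(b) $\min\{\bar r_v(1),\bar r_v(2)\}\le-n\delta$;*

*(c) $\bar r_v(Y)\le-n\delta$ for all $Y\ge3$.*

*Proof.* Fix a phase and a free vertex, and index the rounds by $i$. From the definitions of the losses, $|U_i|\le3$ and $|U_i'|\le3$ on $[0,1]$.

We first recall the analysis of the gradient method [13]. Let $\sigma=1/(3\sqrt N)$ and $\xi\in[0,1]$. Projection onto $[0,1]$ does not increase the distance to $\xi$. With concavity, this gives
$$U_i(\xi)-U_i(x_i)\le U_i'(x_i)(\xi-x_i)\le\frac{(x_i-\xi)^2-(x_{i+1}-\xi)^2}{2\sigma}+\frac{9\sigma}2 .$$
Summing over the rounds,
$$\frac1N\sum_iU_i(\xi)\le\frac1N\sum_iU_i(x_i)+\frac3{\sqrt N}\le\frac1N\sum_iU_i(x_i)+\frac\delta{10}. \tag{13}$$

Condition on the history before round $i$. All the beliefs and reservations are then determined. The price of our vertex depends only on the reservations and on the bids of the other vertices, so it is independent of the vertex's own bid. By Lemma 5.4, the conditional expectations of $U_i(x_i)$ and $\kappa(s_i)$ are at most $\frac\delta{10}$ and $1-\frac1{250}+\frac\delta{10}$ respectively.

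Both variables lie in $[-3,3]$. By the Azuma–Hoeffding inequality, the average of either one exceeds its bound by more than $\delta/2$ with probability at most $e^{-N\delta^2/72}\le e^{-5n^2}$. There are at most $2n^2$ such events in the whole run, and $2n^2e^{-5n^2}\le2^{-n}$. Assume that none of them occurs.

Then (13), with $\xi=1$, $0$ and $\frac12$, gives
$$\bar r(1)\le\delta,\qquad\bar r(2)\le\delta,\qquad\frac{\bar r(1)+\bar r(2)}2\le\delta-\frac\eta{12}\le-n\delta .$$
The average of $\kappa(s_i)$ is at most $1-\frac1{250}+\delta<1$. So, for $Y\ge3$,
$$\bar r(Y)\le2\delta-\frac1{250}\le-n\delta,$$
where we used $(n+2)\delta\le\eta/50\le1/500$. This proves (a), (b) and (c). ∎

*Proof of Theorem 3.4.* By Lemma 5.1, every hierarchy constructed satisfies the degree bounds.

There are $nN+1$ rounds, which is polynomial in $n$ and $j$. Each round requires $O(n)$ linear programs and one application of Lemma 5.1. The bids lie on a fixed grid, so the programs, prices and losses have encoding length bounded by a fixed polynomial. Before projection, the update of a belief is an affine map whose coefficients have polynomial length. The beliefs therefore keep polynomial length too, and the running time is polynomial.

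Assume that the conclusions of Lemma 5.5 hold. Suppose, for a contradiction, that every hierarchy constructed costs more than $\mathrm{OPT}$. We show by induction on the phases that each fixed vertex $v$ has label $Y_v$.

Suppose this is true at the start of a phase. By (12), every fixed vertex $u$ has $r_u(Y_u)\le0$ in every round of the phase. Let $v$ be the vertex fixed at the end of the phase, so that $f_u\le f_v$ for all free $u$. Averaging Proposition 5.2 over the phase and using (a), we find
$$0<\sum_{u\text{ free}}f_u\,\bar r_u(Y_u)\le f_v\big(\bar r_v(Y_v)+(n-1)\delta\big).$$
Hence $\bar r_v(Y_v)>-n\delta$. By (c), $Y_v\in\{1,2\}$. By (b), $\bar r_v(Y_v)$ is strictly the larger of $\bar r_v(1)$ and $\bar r_v(2)$. Thus $v$ receives the label $Y_v$, which completes the induction.

In the last round, every vertex $v$ is therefore fixed with label $Y_v$. By (12) and Proposition 5.2, the hierarchy of this round costs at most $\mathrm{OPT}$. This is a contradiction. ∎

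## 6. Conclusion and future works

For spanning trees, one additional unit of degree suffices to reach the optimal cost in polynomial time. Hierarchies behave differently. Unless NP = RP, the degree must grow by a factor of at least $\frac76-o(1)$ as $B\to\infty$. With randomization, a factor $\frac53+o(1)$ suffices for all positive costs, although the natural relaxation cannot give an asymptotic factor below two.

Several questions remain open. The first is the exact constant between $\frac76$ and $\frac53$. The second is whether the algorithm can be made deterministic. Small bounds are also of interest, since Corollary 3.5 needs $B\ge100$ and Theorem 3.6 needs $B\ge10$. Finally, Lemma 5.1 relies on being able to buy the cheapest edge at a vertex again and again. An extension to $k$-trails that use each edge only once, as in [4], would need a replacement for this step.
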